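# The worst-case distance of α-approximations to the convex hull for totally unimodular integer recourse with independent right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Vlerk's $\alpha^\star$-approximation was proposed as the convex hull of the expected value function of a totally unimodular integer recourse model, a claim known to be false in general. We determine how far from the hull it can be. For every complete, totally unimodular recourse structure, the worst-case uniform distance over right-hand sides with independent components equals a mean width $\beta$ of the dual feasible region. With $m$ constraints, $\beta$ can be of order $\sqrt m$ while the expected value function is at distance of order $m$ from every convex function. In the worst case, the order $\beta$ cannot be improved by another shift $\alpha$, by any change of distribution that ignores the recourse costs, or, unless P = NP, by any polynomial algorithm for the optimal value. Given bounds on the total variations of the independent marginal densities, we determine both worst-case distances within a factor 2 for every such structure. This sharpens the known error bound for the shifted LP relaxation.

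## 1. Introduction

This paper concerns the expected value function of a two-stage problem with integer recourse,

$$Q(z):=\mathbb E\,[v(\omega-z)],\qquad v(s):=\min_y\{qy: Wy\ge s,\ y\in\mathbb Z_+^{n_2}\},$$

as a function of the tender variables $z=Tx\in\mathbb R^m$. We write $\operatorname{conv}Q$ for its convex hull, that is, its largest convex lower bound, and $\|\cdot\|$ for the supremum norm.

For simple recourse, the convex hull and other convex approximations can be obtained by dropping integrality and changing the distribution of $\omega$, see [4, 5]. Van der Vlerk [15] carried this idea over to general recourse matrices. With $u$ the value function of the LP relaxation, his α-approximations are

$$Q_\alpha(z):=\mathbb E\,[u(\varphi_\alpha-z)],\qquad \varphi_\alpha:=\lceil\omega-\alpha\rceil+\alpha .$$

He selects a shift $\alpha^\star$ that minimizes every component of $\mathbb E\,\varphi_\alpha$. Theorem 5.1 of [15] asserts that $Q_{\alpha^\star}=\operatorname{conv}Q$ if $W$ is totally unimodular (TU), and Section 6 asserts that $Q_{\alpha^\star}\le Q$ for all integer $W$.

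Romeijnders, van der Vlerk and Klein Haneveld [12] showed that the convex hull claim fails in general. Later work has bounded the distance to $Q$ itself. For TU models with independent components, the benchmark is the shifted LP relaxation $\hat Q(z):=\mathbb E[u(\omega+\frac12\mathbf 1-z)]$ of [13], which satisfies

$$\|Q-\hat Q\|\le\frac12\sum_{i=1}^m\lambda_i^{\max}h(B_i),\qquad h(b):=\begin{cases}b/8,&b\le4,\\ 1-2/b,&b\ge4.\end{cases}\tag{1}$$

Here $\lambda_i^{\max}$ is the largest dual price of row $i$, and $B_i$ bounds the total variation of the density of $\omega_i$. The constant in (1) is best possible for the class of TU models as a whole. For mixed-integer models and bounds using higher derivatives, see [11, 7, 6]. To our knowledge, none of this work determines how far the claims of [15] are from being true.

We answer this question in terms of a width $\beta$ of the dual feasible region. For complete TU recourse and independent components, we prove the following.

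* For every $(W,q)$, the worst-case value of $\|Q_{\alpha^\star}-\operatorname{conv}Q\|$ is exactly $\beta$. Under total variation bounds we find it within a factor 2 (Theorem 5.1). For problems without first-stage constraints, this gives optimality guarantees that no bound on the distance to $Q$ can give.
* The best shift $\alpha$ still has worst-case error at least $\beta/4$ (Theorem 6.1). Once disposal columns are added to $W$, any change of distribution that ignores the costs has worst-case error at least $\beta/2$ (Theorem 6.2). Computing the optimal value within a sufficiently small multiple of $\beta$ is NP-hard (Theorem 6.3).
* The bound (1) can be replaced by one that is never larger, can be smaller by an unbounded factor, and is optimal within a factor 2 for each individual $(W,q)$ (Theorem 6.4).

Section 7 shows that $\beta$ is also the exact correction needed in the lower bound claim for general integer $W$.

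## 2. Assumptions

We make three assumptions:

(i) $v$ is finite on $\mathbb R^m$, that is, the recourse is complete and sufficiently expensive;

(ii) $W$ is TU, except in Section 7, where it is any integer matrix;

(iii) the components of $\omega$ have finite means and, except in one remark, are independent.

For $B\in(0,\infty]^m$, let $\mathcal P(B)$ consist of all $\omega$ satisfying (iii) such that $\omega_i$ has a density of total variation at most $B_i$ on $\mathbb R$ whenever $B_i<\infty$. If $B_i=\infty$, the distribution of $\omega_i$ is arbitrary, and we put $h(\infty):=1$. We use the abbreviations

$$\overline\theta_i:=\min\{1,B_i/2\},\qquad \underline\theta_i:=\min\{1,B_i/4\}.$$

The vector $\varphi_\alpha$ depends only on $\alpha$ modulo $\mathbb Z^m$, and we identify shifts accordingly. The function $\mu_i(a):=\mathbb E\lceil\omega_i-a\rceil+a$ is periodic and lower semicontinuous, so it has a minimizer $\alpha_i^\star$. Our upper bounds hold for every choice of minimizers. In our lower bounds for $Q_{\alpha^\star}$ the minimizers are unique.

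## 3. The value function and its width

By (i), the dual feasible region $\Lambda:=\{\lambda\ge0:\lambda W\le q\}$ is a non-empty polytope, and $u(s)=\max_{\lambda\in\Lambda}\lambda s$. Thus $u$ is convex, subadditive and non-decreasing.

As observed in [15], $v(s)\ge u(\lceil s\rceil)$ for integer $W$, with equality if $W$ is TU. In the TU case, therefore,

$$Q(z)=\mathbb E\,[u(\varphi_z-z)],\qquad\text{and so}\qquad Q=Q_\alpha\ \text{ on }\alpha+\mathbb Z^m.\tag{2}$$

**Definition 3.1** *For $\theta,p\in[0,1]^m$, let $D(\theta,p)$ be the mean-zero random vector with independent components*

$$D_i=\begin{cases}1-p_i&\text{with probability }\theta_ip_i,\\ -p_i&\text{with probability }\theta_i(1-p_i),\\ 0&\text{with probability }1-\theta_i.\end{cases}$$

*Put*

$$\beta(\theta):=\max_{p\in[0,1]^m}\mathbb E\,[u(D(\theta,p))].$$

*We call $\beta:=\beta(\mathbf 1)$ the width of the recourse structure.*

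The next lemma uses standard symmetrization and maximal inequalities, see e.g. [2].

**Lemma 3.1**

*(a) $\beta(\theta)$ is unchanged by translations of $\Lambda$, is non-decreasing in $\theta$, and satisfies $\beta(\theta)\le2\beta(\theta/2)$.*

*(b) If $\sigma$ is uniform on $\{-1,1\}^m$, then $\frac12\mathbb E[u(\sigma)]\le\beta\le\mathbb E[u(\sigma)]$. In particular, $\beta=0$ if and only if $\Lambda$ is a single point.*

*(c) $\beta(\theta)\le\frac14\sum_i\theta_i(\lambda_i^{\max}-\lambda_i^{\min})$, where $[\lambda_i^{\min},\lambda_i^{\max}]$ is the range of $\lambda_i$ on $\Lambda$.*

*(d) If $\Lambda$ has $K$ vertices and lies in a Euclidean ball of radius $R$, then $\beta\le R\sqrt{(\ln K)/2}$.*

PROOF. By Jensen's inequality, setting some components of a vector with independent mean-zero components to zero does not increase the expectation of $u$. This remains true if the components are selected at random, independently of the vector. We call this operation thinning.

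(a) A translation adds a linear function to $u$, and $\mathbb E D=0$. Monotonicity follows by thinning. Assigning each component to one of two vectors by a fair coin writes $D(\theta,p)$ as a sum of two vectors distributed as $D(\theta/2,p)$. Subadditivity gives the last claim.

(b) For the lower bound take $p=\frac12\mathbf 1$. If $D'$ is an independent copy of $D=D(\mathbf 1,p)$, then $\mathbb E[u(D)]\le\mathbb E[u(D-D')]$, and $D-D'$ is distributed as a thinning of $\sigma$. Finally, $\mathbb E[u(\sigma)]=\frac12\mathbb E[u(\sigma)+u(-\sigma)]$ vanishes exactly when $\lambda s$ is constant on $\Lambda$ for every sign vector $s$.

(c) Use $u(D)\le\sum_iu(D_ie_i)$ and $\mathbb E[u(D_ie_i)]=\theta_ip_i(1-p_i)(\lambda_i^{\max}-\lambda_i^{\min})$.

(d) Let $\lambda^0$ be the center of the ball. For each vertex $\lambda$ and each $t>0$, Hoeffding's lemma gives $\mathbb E\exp(t(\lambda-\lambda^0)D)\le\exp(t^2R^2/8)$. Hence $\beta\le(\ln K)/t+tR^2/8$. Minimize over $t$. $\square$

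By (b), the width can be estimated within a factor 2 by solving the second-stage LP for random sign vectors.

**Example 1.** In Example 2 of [15], $u(s)=\max\{0,s_1,s_2\}$. For $p_1\le p_2$ we have $\mathbb E[u(D(\mathbf 1,p))]=(1-p_1)(p_1+p_2(1-p_2))$. Thus $\beta=25/64$, attained at $p=(3/8,1/2)$. ∎

**Example 2.** Suppose that $m$ locations exchange units free of charge and can buy additional units at price 1. This network model has $u(s)=(\sum_is_i)^+$. Since $\mathbb E(\sum_iD_i)^+=\frac12\mathbb E|\sum_iD_i|$, we get

$$\beta(\theta)\le\tfrac14\Big(\sum_i\theta_i\Big)^{1/2}\le\tfrac14\sqrt m,$$

whereas $\sum_i\lambda_i^{\max}=m$. ∎

## 4. Properties of rounded random variables

For an integrable random variable $\xi$ with quantile function $F_\xi^{-1}$, define

$$G_\xi(t):=\int_{1-t}^1F_\xi^{-1}(r)\,dr=\inf_{c\in\mathbb R}\{tc+\mathbb E(\xi-c)^+\},\qquad t\in[0,1].\tag{3}$$

For the second equality see [9]. We use a classical characterization of the increasing convex order [14, Section 4.A]: $G_\xi\le G_{\xi'}$ if and only if $\mathbb E\psi(\xi)\le\mathbb E\psi(\xi')$ for all non-decreasing convex $\psi$.

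The following lemma combines one-dimensional estimates without adding them up.

**Lemma 4.1** *Let each of the random vectors $X,X',Y$ have independent integrable components. If $G_{X_i}\le G_{X_i'}+G_{Y_i}$ for all $i$, then*

$$\mathbb E[u(X-z)]\le\mathbb E[u(X'-z)]+\mathbb E[u(Y)],\qquad z\in\mathbb R^m.$$

PROOF. Only the three distributions matter. We may therefore take $X'_i=F^{-1}_{X'_i}(U_i)$ and $Y_i=F^{-1}_{Y_i}(U_i)$, with independent uniform variables $U_i$ that are independent of $X$. Then $G_{X_i'+Y_i}=G_{X'_i}+G_{Y_i}\ge G_{X_i}$.

Since $u$ is convex and non-decreasing in each argument, replacing $X_i$ by $X_i'+Y_i$ one index at a time gives $\mathbb E[u(X-z)]\le\mathbb E[u(X'+Y-z)]$. Now use subadditivity. $\square$

Next we need a version of the total variation estimates of [12, 13]. We include a proof.

**Lemma 4.2** *Let $g$ be bounded and measurable, with period 1 and mean zero. Let $f$ be a density of total variation at most $b$. Then, for all $x\in\mathbb R$ and $a\ge0$,*

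$$\int_x^\infty gf\le a+\frac b2\int_0^1(g-a)^+.$$

PROOF. Full periods contribute a non-positive amount to the integral of $g-a$. Its integral over any bounded interval is therefore at most $A:=\int_0^1(g-a)^+$.

By the coarea formula, for almost every $y>0$ the set $\{f>y\}$ is, up to a null set, a union of $n(y)$ bounded intervals, where $\int_0^\infty n(y)\,dy\le b/2$. Integrating over the levels $y$ gives $\int_x^\infty(g-a)f\le Ab/2$. $\square$

For $p\in[0,1]$, put

$$g_p(x):=\lceil x+p\rceil-p-\lceil x\rceil .$$

This function has period 1. It equals $-p$ on $(-1,-p]$ and $1-p$ on $(-p,0]$. Hence it has mean zero, and $\int_0^1g_p^+=p(1-p)$. For vectors we apply it componentwise.

We also use randomized rounding [8]. Given $z$ and $\alpha$, let $p$ be the fractional part of $\alpha-z$, and take $D(\mathbf 1,p)$ independent of $\omega$. The *randomized rounding of $z$ to $\alpha+\mathbb Z^m$* is $Z:=z-D(\mathbf 1,p)$. It takes values in $\alpha+\mathbb Z^m$ and has mean $z$.

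**Lemma 4.3** *Let $\omega\in\mathcal P(B)$ and $z\in\mathbb R^m$.*

*(a) $\mathbb E[u(\varphi_{\alpha^\star}-z)]\le\mathbb E[u(\varphi_z-z)]+\beta(\overline\theta)$.*

*(b) For any $\alpha$, the randomized rounding $Z$ of $z$ to $\alpha+\mathbb Z^m$ satisfies $\mathbb E[u(\varphi_\alpha-Z)]\le\mathbb E[u(\varphi_\alpha-z)]+\beta(\overline\theta)$.*

PROOF. In (a), put $X=\varphi_{\alpha^\star}$ and $X'=\varphi_z$, and let $p$ be the fractional part of $z-\alpha^\star$. Then $X-X'=g_p(\omega-z)$. In (b), put $X=\varphi_\alpha+z-Z$ and $X'=\varphi_\alpha$, with $p$ as in the definition of $Z$. In both cases,

$$-p_i\le X_i-X_i'\le1-p_i,\qquad \mathbb EX_i\le\mathbb EX_i'.$$

In (a), the last inequality is the defining property of $\alpha^\star$.

Fix $i$ and write $\Gamma:=G_{X_i}-G_{X_i'}$. The difference of the two quantile functions also lies in $[-p_i,1-p_i]$. Integrating it over $[1-t,1]$ and over $[0,1-t]$ gives, respectively,

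$$\Gamma(t)\le(1-p_i)t,\qquad \Gamma(t)\le\Gamma(1)+p_i(1-t)\le p_i(1-t).\tag{4}$$

We claim that also

$$\Gamma(t)\le\overline\theta_i\,p_i(1-p_i).\tag{5}$$

If $\overline\theta_i=1$ or $t\in\{0,1\}$, this follows from (4). So assume that $\overline\theta_i=B_i/2$ and $0<t<1$, and let $f_i$ be the density of $\omega_i$.

In case (a), both $X_i$ and $X_i'$ are non-decreasing functions of $\omega_i$. Choose $x$ with $\Pr\{\omega_i>x\}=t$. Then

$$\Gamma(t)=\int_x^\infty g_{p_i}(w-z_i)f_i(w)\,dw,$$

and (5) follows from Lemma 4.2 with $a=0$.

In case (b), the function $x\mapsto\mathbb E(x+z_i-Z_i)^+-x^+$ is at most $p_i(1-p_i)$, and it vanishes outside the open interval $(p_i-1,p_i)$. For any $c$, at most one value of $X_i'-c$ lies in this interval. That value has probability at most $\operatorname{ess\,sup}f_i\le B_i/2$. Hence

$$\mathbb E(X_i-c)^+\le\mathbb E(X_i'-c)^++\overline\theta_ip_i(1-p_i),$$

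and (5) follows from (3).

Finally, for $D=D(\overline\theta,p)$, direct computation gives

$$G_{D_i}(t)=\min\{(1-p_i)t,\ \overline\theta_ip_i(1-p_i),\ p_i(1-t)\}.$$

By (4) and (5), Lemma 4.1 applies with $Y=D$. $\square$

Our last lemma serves to construct bad distributions. It uses the integer part of $\omega$ to select the dual solution, leaving the fractional part free.

**Lemma 4.4** *Let $(Y_i,\xi_i)$, $i=1,\dots,m$, be independent pairs, with $Y_i$ finitely valued and $\xi_i$ bounded. There exist integer-valued functions $k_i$, and vertices $\lambda(y)$ of $\Lambda$ with $\lambda(y)y=u(y)$, such that the following holds for $\omega_i:=k_i(Y_i)+\xi_i$. Every $Q_\alpha$ is affine on $[-1,1]^m$, and on this cube*

$$Q_{-p}-Q_0=\mathbb E\,[\lambda(Y)\,g_p(\xi)],\qquad p\in[0,1]^m.\tag{6}$$

PROOF. Choose $d\in\mathbb R^m$ such that $\lambda d$ takes distinct values on the vertices of $\Lambda$. Fix $\varepsilon>0$ so small that, for each value $y$ of $Y$, the objective $y+\varepsilon d$ has a unique maximizing vertex $\lambda(y)$ and this vertex is also optimal for $y$.

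Put $k_i(y_i):=\lfloor H(y_i+\varepsilon d_i)\rfloor$. For $z\in[-1,1]^m$, the vector $\varphi_\alpha-z$ differs from $H(Y+\varepsilon d)$ by an amount bounded independently of $H$, $\alpha$ and $z$. So for large $H$,

$$u(\varphi_\alpha-z)=\lambda(Y)(\varphi_\alpha-z).$$

Take expectations, and note that $\varphi_{-p}-\varphi_0=g_p(\xi)$. $\square$

## 5. Distance to the convex hull

We can now state the main result.

**Theorem 5.1** *Under the assumptions of Section 2, for every $(W,q)$ and every $B\in(0,\infty]^m$,*

$$\tfrac12\beta(\overline\theta)\ \le\ \beta(\underline\theta)\ \le\ \sup_{\omega\in\mathcal P(B)}\|Q_{\alpha^\star}-\operatorname{conv}Q\|\ \le\ \beta(\overline\theta).$$

*In particular, the supremum equals $\beta$ if the marginal distributions are unrestricted, or if $B_i\ge4$ for all $i$.*

PROOF. By (2) and Lemma 4.3(a), the convex function $Q_{\alpha^\star}-\beta(\overline\theta)$ lies below $Q$, and hence below $\operatorname{conv}Q$. In the other direction, let $Z$ be the randomized rounding of $z$ to $\alpha^\star+\mathbb Z^m$. By (2) and Lemma 4.3(b),

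$$\operatorname{conv}Q(z)\le\mathbb E[Q(Z)]=\mathbb E[u(\varphi_{\alpha^\star}-Z)]\le Q_{\alpha^\star}(z)+\beta(\overline\theta).\tag{7}$$

This proves the last inequality. The first follows from Lemma 3.1(a).

For the middle inequality, fix $p\in(0,1)^m$, a vector $\theta$ with $0<\theta_i<\underline\theta_i$, and a large integer $n$. Let $Y=D(\theta,p)$. Given $Y_i$, let $\xi_i$ be uniform on

$$\begin{cases}(-p_i,\,0]&\text{if }Y_i=1-p_i,\\ (-1,\,-p_i]&\text{if }Y_i=-p_i,\\ (-p_i-n-\frac12,\,-p_i]&\text{if }Y_i=0.\end{cases}$$

Define $\omega$ by Lemma 4.4. The density of $\omega_i$ is a sum of two blocks of height $\theta_i$ and one of height at most $1/n$. Its total variation is at most $4\theta_i+2/n$, so $\omega\in\mathcal P(B)$ for large $n$.

Next we determine $\alpha^\star$. The difference $\mu_i(a)-\mathbb E\omega_i$ depends only on the distribution of $\omega_i$ modulo 1. That distribution is a mixture of the uniform distribution on a full period and, with positive weight, the uniform distribution on $(-p_i-\frac12,-p_i]$. The first contributes a constant. For the second, the difference equals $\frac14+\operatorname{dist}(a,-p_i+\mathbb Z)$. Hence $\alpha^\star=-p$ is the unique minimizer.

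If $Y_i\ne0$, then $g_{p_i}(\xi_i)=Y_i$. Given $Y_i=0$, the mean of $g_{p_i}(\xi_i)$ is at most $1/n$ in absolute value. Since $Q(0)=Q_0(0)$ and $\Lambda$ is bounded, (6) gives

$$Q_{\alpha^\star}(0)-Q(0)=\mathbb E[\lambda(Y)Y]+O(1/n)=\mathbb E[u(D(\theta,p))]+O(1/n).\tag{8}$$

By continuity in $(\theta,p)$, this can be made arbitrarily close to $\beta(\underline\theta)$. As $\operatorname{conv}Q\le Q$, the proof is complete. $\square$

By Lemma 3.1(b), the convex hull claim of [15] thus holds for all distributions with independent components only if $u$ is linear. Its intended application, to problems with unrestricted tender variables, survives in the following form.

**Corollary 5.1** *Under the assumptions of Section 2, let $\omega\in\mathcal P(B)$, and let $\hat z$ minimize $cz+Q_{\alpha^\star}(z)$ over $\mathbb R^m$. The minimum is within $\beta(\overline\theta)$ of $\mathrm{OPT}:=\inf_z\{cz+Q(z)\}$. Moreover, the randomized rounding $Z$ of $\hat z$ to $\alpha^\star+\mathbb Z^m$ satisfies*

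$$\mathbb E[cZ+Q(Z)]\le \mathrm{OPT}+2\beta(\overline\theta).$$

PROOF. Combine (7) at $\hat z$ with $\mathbb EZ=\hat z$ and $Q_{\alpha^\star}\le Q+\beta(\overline\theta)$. $\square$

**Example 3.** In the model of Example 2, the expected loss is at most $\sqrt m/2$, whatever the marginal distributions.

For comparison, take $c=\frac12\mathbf 1$ and $\omega$ uniform on $(0,\frac12)^m$. The point $\frac34\mathbf 1$ is optimal for the shifted LP relaxation and has true cost $3m/8$. The point $\frac12\mathbf 1$ has true cost $m/4$, so the first point loses at least $m/8$. ∎

REMARK. If dependent components are allowed, the exact worst-case distance is $\max_\chi\mathbb E[u(\chi-\mathbb E\chi)]$, taken over all random vectors $\chi\in\{0,1\}^m$.

Indeed, both $\varphi_{\alpha^\star}-\varphi_z$ and $z-Z$ have the form $\chi-p$ with $\mathbb E\chi\le p$. Subadditivity and monotonicity of $u$ then replace Lemma 4.3 in the upper bound. For sharpness we may assume by continuity that $0<\mathbb E\chi_i<1$. Put $\omega_i=-p_i(1-\chi_i)$, with $p_i$ slightly larger than $\mathbb E\chi_i$. Then $\alpha^\star=-p$, $Q(0)=0$ and $Q_{\alpha^\star}(0)=\mathbb E[u(\chi-p)]$.

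In Example 2, letting all $\chi_i$ equal the same fair coin gives $m/4$. Independence is therefore essential.

## 6. Limits of other approximations

Theorem 5.1 leaves open whether $\alpha^\star$ is merely a poor choice. We first allow the shift to depend on all data of the problem.

**Theorem 6.1** *For every $(W,q)$ as in Section 2, there is an $\omega$ with independent components, each taking at most two values, such that for all $\alpha\in\mathbb R^m$*

$$\|Q_\alpha-\operatorname{conv}Q\|\ \ge\ \sup_z\,\{Q_\alpha(z)-Q(z)\}\ \ge\ \beta/4 .$$

PROOF. Let $D=D(\mathbf 1,p)$ attain $\beta$. Choose an optimal vertex $\lambda(D)$ for each value of $D$, and put

$$\bar\lambda:=\mathbb E\lambda(D)\in\Lambda,\qquad a_i:=\mathbb E[\lambda_i(D)D_i].$$

Then $\sum_ia_i=\beta$. By monotonicity of subgradients, $\lambda_i(D)$ is non-decreasing in $D_i$, so $a_i\ge0$. Since $\lambda_i\ge0$, also $a_i\le(1-p_i)\bar\lambda_i$.

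Put $\delta_i:=a_i/(2\bar\lambda_i)$, with $\delta_i:=0$ if $\bar\lambda_i=0$, and define

$$\omega_i:=\min\{D_i,\delta_i\}.$$

If $p_i\in\{0,1\}$, then $\omega_i=D_i=\delta_i=0$. Otherwise $\omega_i$ takes the values $-p_i<\delta_i$, which are less than 1 apart. In either case, $\varphi_\delta=\delta$ and $\varphi_{-p}=D$.

Fix $\alpha$. Let $I$ be the set of indices $i$ with $\varphi_{\alpha,i}\ge\delta_i$ almost surely. For $i\notin I$, the lattice $\alpha_i+\mathbb Z$ has a point $x\in[-p_i,\delta_i)$. The two values of $\omega_i$ are then rounded to $x$ and $x+1$, so that $\varphi_{\alpha,i}\ge D_i$.

We compare $Q_\alpha$ and $Q$ at two points. First, $Q(\delta)=0$, while

$$Q_\alpha(\delta)\ge\mathbb E[\lambda(D)(\varphi_\alpha-\delta)]\ge\sum_{i\notin I}(a_i-\bar\lambda_i\delta_i)=\frac12\sum_{i\notin I}a_i .$$

Second, let $\hat\lambda$ be a vertex maximizing $\lambda\,\mathbb E\varphi_\alpha$ over $\Lambda$. Its normal cone has non-empty interior. So there is a $z\in-p+\mathbb Z^m$ such that $\hat\lambda$ is optimal for all values of $D-z$. Then $Q(z)=-\hat\lambda z$, and

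$$Q_\alpha(z)-Q(z)\ge\hat\lambda\,\mathbb E\varphi_\alpha\ge\bar\lambda\,\mathbb E\varphi_\alpha\ge\sum_{i\in I}\bar\lambda_i\delta_i=\frac12\sum_{i\in I}a_i .$$

The two differences add up to at least $\beta/2$. $\square$

Next we allow an arbitrary replacement $\varphi$ for $\omega$, which need not be discrete or have independent components. We require only that, like $\varphi_{\alpha^\star}$ and $\omega+\frac12\mathbf 1$, it does not depend on the costs.

For $t\ge0$, consider the TU matrix $(W,-I)$ with cost vector $(q+t\mathbf 1W,\,-t\mathbf 1)$. In this model every unit supplied costs an extra $t$, which is refunded for surplus units. The dual feasible region is $\Lambda+t\mathbf 1$, so all these models have the same widths. Denote their expected value functions by $Q^t$, so that $Q^0=Q$. Let $Q^t_\varphi$ be the corresponding continuous recourse function with right-hand side $\varphi$.

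**Theorem 6.2** *For every $(W,q)$ as in Section 2, every $B$ and every $\varepsilon>0$, there is an $\omega\in\mathcal P(B)$ such that every integrable random vector $\varphi$ satisfies*

$$\sup_{t\ge0}\|Q_\varphi^t-\operatorname{conv}Q^t\|\ge\tfrac12\beta(\underline\theta)-\varepsilon .$$

*If $Q_\varphi^0$ is a lower bound for $Q$, the factor $\frac12$ can be omitted.*

PROOF. Take $\omega$ as in (8), with $\gamma:=Q_{\alpha^\star}(0)-Q(0)\ge\beta(\underline\theta)-\varepsilon$. Define

$$\Delta(z):=\sum_i\big(\mu_i(z_i)-\mu_i(\alpha_i^\star)\big),\qquad F_t:=\operatorname{conv}(Q+t\Delta).$$

We have $Q^t(z)=Q(z)+t\sum_i(\mu_i(z_i)-z_i)$ and $Q^t_\varphi(z)=Q^0_\varphi(z)+t\sum_i(\mathbb E\varphi_i-z_i)$. Taking the convex hull commutes with adding affine functions. Hence

$$Q_\varphi^t-\operatorname{conv}Q^t=Q^0_\varphi-F_t+t\kappa,\qquad \kappa:=\sum_i\big(\mathbb E\varphi_i-\mu_i(\alpha^\star_i)\big).\tag{9}$$

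Taking $\varphi=\varphi_{\alpha^\star}$ in (9) and applying Theorem 5.1 to model $t$ gives $\|F_t-Q_{\alpha^\star}\|\le\beta$. For general $\varphi$, the error is therefore unbounded in $t$ unless $\kappa=0$. Assume from now on that $\kappa=0$.

Let $L$ be a Lipschitz constant of $u$ for the 1-norm. Then

$$Q_{\alpha^\star}(z)-Q(z)\le M(z):=L\,\mathbb E\|\varphi_{\alpha^\star}-\varphi_z\|_1 .$$

Since $\omega$ has a density, the periodic functions $M$ and $\Delta\ge0$ are continuous. Since $\alpha^\star$ is unique, $\Delta$ vanishes only on $\alpha^\star+\mathbb Z^m$, where $M$ vanishes too. By compactness, for each $\varepsilon'>0$ there is a $t$ with $M\le t\Delta+\varepsilon'$.

For this $t$, the convex function $Q_{\alpha^\star}-\varepsilon'$ lies below $Q+t\Delta$. Consequently,

$$F_t(0)\ge Q(0)+\gamma-\varepsilon',\qquad\text{whereas}\qquad F_0(0)\le Q(0).$$

The number $Q^0_\varphi(0)$ differs from $F_0(0)$ or from $F_t(0)$ by at least $(\gamma-\varepsilon')/2$. If it is at most $Q(0)$, it differs from $F_t(0)$ by at least $\gamma-\varepsilon'$. Let $\varepsilon'\downarrow0$. $\square$

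A cost-dependent distribution can be exact for special structures, such as simple recourse [4]. In general there is a computational obstacle.

**Theorem 6.3** *There is a constant $\gamma_0>0$ such that computing $\min_z\{cz+Q(z)\}$ within an additive error $\gamma_0\beta$ is NP-hard. This holds even if the second stage is a network flow problem and the components of $\omega$ are independent and $\{0,1\}$-valued.*

PROOF. There is a rational $\delta\in(0,1)$ such that it is NP-hard to estimate the vertex cover number $\tau$ of a cubic graph on $N$ vertices within $\delta N$, see [1, 3].

Given such a graph, introduce one row for each vertex $i$ and one for each edge $e$, so that $m=5N/2$. A unit can be shipped from a vertex to an incident edge at cost 1. A unit can also be bought for any row at cost 2. Then $\Lambda\subset[0,2]^m$, and Lemma 3.1(c) gives $\beta\le5N/4$.

Let $\omega_i=0$, and let $\omega_e$ be 1 with probability $\rho<1/4$ and 0 otherwise. Put $c_i=\rho$ and $c_e=1/2$.

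Since $Q(z)=Q(\lfloor z\rfloor)$ and $c\ge0$, we may take $z$ integer. Each of the following changes lowers the objective:

* raising a negative $z_i$ by 1 costs $\rho$ and saves 2;
* raising a negative $z_e$ by 1 costs $1/2$ and saves at least 1;
* lowering a positive $z_e$ to 0 saves at least $1/2$ and costs at most $2\rho$.

So we may assume that $z_e=0$ for all edges and $z_i\ge0$ for all vertices.

Every demand now costs at least 1, and at least 2 if neither end of its edge holds stock. The number of stocked vertices plus the number of uncovered edges is at least $\tau$.

Conversely, put one unit on each vertex of a minimum cover, and assign each edge to an end in the cover. A vertex that receives $k\ge1$ demands causes $k-1\le\binom k2$ purchases. The graph has $3N$ pairs of adjacent edges. Therefore

$$\rho(\tau+3N/2)\le\min_z\{cz+Q(z)\}\le\rho(\tau+3N/2)+3N\rho^2.\tag{10}$$

With $\rho=\delta/6$ and $\gamma_0=2\rho\delta/5$, an estimate of the minimum within $\gamma_0\beta$ determines $\tau$ within $\delta N$. $\square$

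REMARK. These instances show that $Q_{\alpha^\star}$ can also lie strictly *below* the hull. Here $\varphi_{\alpha^\star}=\omega$. For the graph $K_4$, half a unit on every vertex gives $cz+Q_{\alpha^\star}(z)\le8\rho+24\rho^2$, since each demand without an adjacent demand can be served from stock. By (10), however, $cz+\operatorname{conv}Q(z)\ge9\rho$, which is larger if $\rho<1/24$.

Finally we consider the distance to $Q$ itself, which is relevant under arbitrary first-stage constraints.

**Theorem 6.4** *Under the assumptions of Section 2, let $\eta\in\{0,1\}^m$ have independent components with $\Pr\{\eta_i=1\}=h(B_i)$.*

*(a) Every $\omega\in\mathcal P(B)$ satisfies $\|Q-\hat Q\|\le\frac12\mathbb E[u(\eta)]$.*

*(b) There is an $\omega\in\mathcal P(B)$ such that $\|Q-\tilde Q\|\ge\frac14\mathbb E[u(\eta)]$ for every convex function $\tilde Q$.*

PROOF. (a) Put $X=\varphi_z$ and $X'=\omega+\frac12\mathbf 1$. Their $i$th components are non-decreasing in $\omega_i$ and differ by $g(\omega_i)$, where $g$ is a mean-zero sawtooth function with $|g|\le\frac12$. Hence $|G_{X_i}(t)-G_{X'_i}(t)|\le t/2$.

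For $0\le a\le\frac12$ we have $\int_0^1(\pm g-a)^+=\frac12(\frac12-a)^2$. If $B_i<\infty$, apply Lemma 4.2 to $\pm g$ with $a=(\frac12-2/B_i)^+$, as in the proof of Lemma 4.3(a). This bounds the same difference by $h(B_i)/2$. In all cases,

$$|G_{X_i}(t)-G_{X_i'}(t)|\le\tfrac12\min\{t,h(B_i)\}=G_{\eta_i/2}(t).$$

Apply Lemma 4.1 in both directions.

(b) Use Lemma 4.4 with $Y=\eta/2$. Let $\xi_i$ be uniform on $(-\frac12,0]$ if $\eta_i=1$, and uniform on $(-n,0]$ otherwise, with $n$ a large integer. The density of $\omega_i$ has total variation at most $4h(B_i)+2/n$. This is at most $B_i$ for large $n$, because $4h(b)<b$ for all $b>0$.

For $p=\frac12\mathbf 1$ we have $\mathbb E[g_p(\xi)\mid Y]=Y$. By (2) and (6),

$$Q(-p)-Q_0(-p)=\tfrac12\mathbb E[u(\eta)].$$

Since $Q_0$ is affine on $[-1,0]^m$, the value $Q_0(-p)$ is the average of $Q$ over the vertices of this cube. At the center $-p$, a convex function is at most its own average over the vertices. Thus $2\|Q-\tilde Q\|\ge\frac12\mathbb E[u(\eta)]$. $\square$

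Since $u(\eta)\le\sum_i\lambda_i^{\max}\eta_i$, part (a) implies (1). It is strictly stronger unless $\Lambda$ has a componentwise largest element.

In Example 2 with unrestricted marginals, part (b) gives the distance $m/4$. The guarantee $\sqrt m/2$ of Example 3 therefore cannot be derived from any uniform bound on the distance between $Q$ and a convex function.

**Example 4.** Consider an activity network, a type of TU model studied in [10], with $k$ parallel chains of $\ell$ activities each. Then $m=k\ell$, and $u(s)$ is the largest total duration among the $m+1$ paths that end at the sink, including the empty path.

If $B_i=b$ for all $i$, the bound (1) equals $\frac12k\ell\,h(b)$. Bounding the maximum by the logarithm of a sum of exponentials gives

$$\tfrac12\mathbb E[u(\eta)]\le\tfrac12\big((\mathrm e-1)\,\ell\,h(b)+\ln(m+1)\big).$$

For long chains this is smaller by a factor of order $k$. ∎

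## 7. General complete recourse

If $W$ is not TU, the role of $Q_{\alpha^\star}$ in [15] is that of a lower bound for use in algorithms. The width is exactly the correction it needs.

**Theorem 7.1** *Let $W$ be any integer matrix, and assume (i) and (iii) of Section 2. Then $Q_{\alpha^\star}-\beta(\overline\theta)\le Q$ for every $\omega\in\mathcal P(B)$. For unrestricted marginal distributions,*

$$\sup_\omega\,\sup_z\,\{Q_{\alpha^\star}(z)-Q(z)\}=\beta .$$

PROOF. Lemma 4.3 does not use total unimodularity, and $Q(z)\ge\mathbb E[u(\varphi_z-z)]$. This gives the upper bounds.

For sharpness, let $p$ attain $\beta$. Let $\omega_i$ be uniform on $(-1,0]$ with probability $1-\varepsilon$, and uniform on $(-p_i-\frac12,-p_i]$ with probability $\varepsilon$. As in the proof of Theorem 5.1, $\alpha^\star=-p$.

Given that all components are of the first kind, $v(\omega)=v(0)=0$, and $\varphi_{\alpha^\star}=g_p(\omega)$ is distributed as $D(\mathbf 1,p)$. All quantities involved are bounded. Hence $Q(0)\to0$ and $Q_{\alpha^\star}(0)\to\beta$ as $\varepsilon\downarrow0$. $\square$

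The corrected lower bound holds pointwise, so it can be used with any technology matrix $T$ and any first-stage constraints.

## 8. Summary and conclusions

For complete recourse with independent right-hand side components, the convex hull claim of [15] for TU matrices and its lower bound claim for integer matrices hold up to the width $\beta$ of the dual feasible region. For no recourse structure do they hold with a smaller constant. The width measures how much the dual prices vary rather than how large they are, and it can be of lower order than the non-convexity of $Q$. In the senses of Theorems 6.1–6.3, the choice $\alpha^\star$ is best possible up to constant factors.

Some constants remain open. We do not know whether the factors $\frac14$ and $\frac12$ in Theorems 6.1 and 6.2 are sharp. A factor of at most 2 also separates the upper and lower bounds in Theorem 6.4, and in Theorem 5.1 when some $B_i<4$.
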